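# Subsampling GANs with a Running Maximum: When Is the Output Indistinguishable from a Real Dataset?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rejection sampling from a generative adversarial network (GAN) needs an upper bound on a density ratio, and in practice the largest ratio seen so far is used instead. We ask whether the *entire* output of this sampler can be told apart from an i.i.d. real sample, and we answer the question for every density ratio, bounded or not. Let $\Delta_j$ be the gap between the upper $e^{-j}$ and $e^{-j-1}$ quantiles of the log-ratio on real data. The law of the infinite output stream contains the real law as a mixture component if and only if $\sum\Delta_j<\infty$. It is equivalent to the real law if $\sum\Delta_j^2<\infty$, and singular otherwise. The unordered output converges to a real dataset in total variation if and only if $\Delta_j\to0$. In that case the sampler also uses the asymptotically smallest possible number of fake images, including the leading constant. Lognormal ratios are critical for the ordered output, and we compute their limiting distance exactly.

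**Index Terms**—Generative adversarial networks, subsampling, rejection sampling, total variation, record values

## I. Introduction

Generative adversarial networks (GANs) [1] can be improved after training by discarding some of their images. Discriminator Rejection Sampling (DRS) [2] and Metropolis-Hastings GAN [3] do this using the ratio between the real and fake densities. Ding, Wang and Welch [4] separate ratio estimation from sampling. They attach one ratio model to three samplers: rejection sampling (RS), Metropolis-Hastings (MH) and sampling-importance resampling (SIR). Each sampler produces tens of thousands of images, and the three datasets receive almost identical quality scores.

Those scores reflect the distribution of a typical image. Whether the output behaves like a real *dataset* is a question about its joint law. For RS this is unclear even when the ratio is exact. The sampler divides by a running maximum, so its outputs are dependent and differently distributed. If the ratio is unbounded, the running maximum is never a valid bound.

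Existing theory gives an error probability of order $1/k$ for the $k$th output when the ratio is bounded [5], [6]. These errors are not summable, so they do not control the joint law. Recent results for unbounded ratios [7], [8] concern a single output.

We study the joint law, with the following results.

- In Section III-A we find its density in closed form. For a bounded ratio, the whole infinite stream is exactly real with an explicit probability.
- In Section III-B we show that the stream is either equivalent or singular to a real stream, and we give the exact criterion.
- In Section III-C we give the exact criterion for the unordered output, which is strictly weaker.
- In Section III-D we prove that, under this weaker criterion, RS is asymptotically optimal even among rules that know both distributions. Outside degenerate cases, MH and SIR are worse by a factor tending to infinity.
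- In Section IV we treat ReLU networks and the critical Gaussian case.

## II. Related Works

### A. Three Samplers for Subsampling GANs

Let $P$ and $Q$ be the real and fake distributions on a Euclidean space. Assume $P\ll Q$, and write $r=dP/dQ$. The RS sampler is Algorithm 2 of [4], which is DRS without its heuristic shift of the acceptance probability.

> **Algorithm 1: RS with a running maximum**
>
> 1. Draw $b\ge1$ burn-in images from $Q$ and let $M$ be their largest ratio. If $M=0$, continue the burn-in until $M>0$.
> 2. Draw $x\sim Q$ and set $M\leftarrow\max\{M,r(x)\}$.
> 3. Output $x$ with probability $r(x)/M$, and return to step 2.

The algorithm is unchanged when $r$ is multiplied by a constant. If it is run with an integrable estimate $\hat r$, our results on RS therefore hold with $dP\propto\hat r\,dQ$. We study only the error caused by the sampler.

The MH sampler [3], [4] starts a chain at a fresh real image and makes $K$ proposals from $Q$. It moves from $x$ to $x'$ with probability $\min\{1,r(x')/r(x)\}$. It outputs the last state if some proposal was accepted, and discards the chain otherwise.

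The SIR sampler [4] draws with replacement from a pool of $n$ fake images, with probabilities proportional to $r$.

### B. Approximate Rejection Sampling

Caffo, Booth and Davison [5] introduced the running maximum under the name *empirical supremum rejection sampling*. They assume a finite supremum and couple the method with exact rejection sampling. They obtain finitely many disagreements in the discrete case, and the $O(1/k)$ rate mentioned above in the continuous case; see also [6]. This is the closest earlier work.

Block and Polyanskiy [7] determine, up to logarithms, how many proposals are needed to select one approximate sample under an $f$-divergence constraint. Shin, Pang and Jun [8] attain the best fixed-threshold guarantee for one sample without tuning. Summing their bounded-ratio guarantee over $N$ runs calls for order $\log N$ proposals per output, whereas Theorem 4 needs a constant number. Verine et al. [9] optimize the law of one output at a prescribed acceptance rate.

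### C. Absolute Continuity and Shuffling

We use the Kabanov–Liptser–Shiryaev extension of Kakutani's theorem [10, Ch. VII, §6]. Let $\mu,\nu$ be laws of a sequence whose finite-dimensional marginals are equivalent. Let $H_k$ be the squared Hellinger distance between their conditional laws for coordinate $k+1$ given the past. Then

$$
\begin{aligned}
\mu\ll\nu&\iff\textstyle\sum_kH_k<\infty\quad\mu\text{-a.s.},\\
\mu\perp\nu&\iff\textstyle\sum_kH_k=\infty\quad\mu\text{-a.s.}
\end{aligned}\tag{1}
$$

In Section III-C we hide one biased draw among many unbiased ones. This idea also underlies privacy amplification by shuffling [11] and sample amplification [12].

## III. Main Results

### A. Joint Law of the Output

Let $\mathbb S$ be the law of the outputs $Y_1,Y_2,\dots$ of Algorithm 1, and let $\mathbb P=P^{\otimes\infty}$. Denote by $D_N^{\rm seq}$ the total variation distance between the law of $(Y_1,\dots,Y_N)$ and $P^{\otimes N}$. Denote by $D_N^{\rm set}$ the same distance after the outputs are uniformly shuffled. Define

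$$
\phi(t)=\log\inf\{w>0:P(r>w)\le e^{-t}\},\qquad \Delta_j=\phi(j+1)-\phi(j),
$$

for $t>0$ and $j\ge1$. The function $\phi$ is finite and nondecreasing. With $B=\operatorname{ess\,sup}r$, we have $\sum_j\Delta_j<\infty$ exactly when $B<\infty$.

To break ties, attach an independent uniform mark $V$ to every image. An image with ratio $w$ has *level*

$$
\ell=-\log\{P(r>w)+V\,P(r=w)\}.
$$

By the distributional transform [13], $\ell$ is standard exponential under $P$ and $r=e^{\phi(\ell)}$ almost surely. This identity also holds $Q$-a.s. on $\{r>0\}$. Under both $\mathbb S$ and $\mathbb P$ the marks are i.i.d. and independent of the images. They therefore affect neither distances nor absolute continuity.

Let $T_0>0$ be the largest burn-in level. Since $Q(\ell>t)>0$ for all $t$, we have $T_0\to\infty$ in probability as $b\to\infty$. Put

$$
T_k=\max\{T_0,\ell(Y_1),\dots,\ell(Y_k)\},\qquad M_k=e^{\phi(T_k)}.
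$$

A proposal that raises $M$ is always accepted, so $M_k$ is the value of $M$ after $k$ outputs. We write $\mathbb S^t$ for the output law given $T_0=t$. Once $T_0=t$ is fixed, the same formulas define $T_k$ and $M_k$ under $\mathbb P$.

Let $d_t=(1-e^{\phi(t)}/r)_+$, which vanishes on $\{\ell\le t\}$. Define

$$
\begin{gathered}
a(t)=\mathbb E_P[d_t\mid\ell>t],\qquad Z(t)=\mathbb E_Q\min\{r,e^{\phi(t)}\}=1-e^{-t}a(t),\\
f_t=\frac{1-d_t}{Z(t)},\qquad \chi(t)^2=\mathbb E_P(f_t-1)^2=\frac{\operatorname{Var}_P(d_t)}{Z(t)^2}.
\end{gathered}
$$

**Theorem 1.** *Under $\mathbb S^t$, the first $N$ outputs have density*

$$
L_N^t=\prod_{k=1}^Nf_{T_{k-1}}(Y_k)=\frac{M_0}{M_N}\prod_{k=0}^{N-1}\frac1{Z(T_k)}\tag{2}
$$

*with respect to $P^{\otimes N}$. The largest $c$ such that $\mathbb S\ge c\,\mathbb P$ is*

$$
c^*=\mathbb E[M_0/Z(T_0)]/B.
$$

*Hence $c^*>0$ if and only if $\sum_j\Delta_j<\infty$, and $\sup_ND_N^{\rm seq}\le1-\mathbb EM_0/B$.*

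*Proof.* After $k$ outputs, each proposal is accepted with probability $\min\{r/M_k,1\}$. The next output thus has density $f_{T_k}$ with respect to $P$. Since $1-d_{T_k}(Y_{k+1})=M_k/M_{k+1}$, the numerators telescope, which gives (2).

The expectation in $c^*$ is finite, because $Z(T_0)\ge\min\{M_0,1\}\,\mathbb E_Q\min\{r,1\}$ and $\mathbb EM_0\le b+1/Q(r>0)$.

From $M_N\le B$ and $Z\le1$ we get $L_N^t\ge M_0/(BZ(t))$ for every $N$. Averaging over $T_0$ gives $\mathbb S\ge c^*\mathbb P$. Conversely, the density of $Y_1$ at $y$ is at most $\mathbb E[M_0/Z(T_0)]/r(y)$, so no larger constant is possible. $\square$

**Remark 1.** With probability $c^*$, the infinite output can be regarded as an exact real sample. The proof shows that this probability is no larger for the first output alone.

### B. The Output as a Sequence

**Lemma 1.** *For $j\ge1$ and $t\in[j,j+1]$,*

$$
a(t)\ge e^{-2}(1-e^{-\Delta_{j+1}}),\qquad \chi(t)\le2\sum_{i\ge j}e^{-i/2}\Delta_i.
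$$

*Proof.* Given $\ell>t$, the event $\ell\ge j+2$ has probability at least $e^{-2}$, and on it $d_t\ge1-e^{-\Delta_{j+1}}$. For the second bound, note that

$$
d_t\le(\phi(\ell)-\phi(t))_+\le\sum_{i\ge j}\Delta_i\mathbf 1\{\ell>i\}.
$$

Apply Minkowski's inequality and $Z(t)\ge1-e^{-1}>1/2$. $\square$

**Lemma 2.** *Let $T_0=t$ and $n_j=\#\{k\ge0:j\le T_k<j+1\}$. Under both $\mathbb S^t$ and $\mathbb P$,*

$$
\mathbb En_j\le5e^{j+\Delta_j+\Delta_{j+1}}\quad(j\ge1),\qquad \mathbb En_0<\infty.
$$

*Proof.* The event $\{j+1<\ell\le j+2\}$ has $P$-probability at least $e^{-j}/5$. If $T_k\in[j,j+1)$, then $f_{T_k}\ge e^{-\Delta_j-\Delta_{j+1}}$ on this event. So $n_j$ is dominated by a geometric variable with the stated mean. For $j=0$ and $t<1$, use the lower bound $e^{\phi(t)-\phi(2)}$ for $f_{T_k}$. $\square$

**Theorem 2.** *Fix any $b\ge1$.*

*(i) If $\sum_j\Delta_j^2<\infty$, then $\mathbb S$ and $\mathbb P$ are mutually absolutely continuous. For every integer $J\ge1$,*

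$$
\sup_ND_N^{\rm seq}\le\Pr(T_0<J)+10\Big(\sum_{j\ge J}\Delta_j^2\Big)^{1/2}.\tag{3}
$$

*In particular, $\sup_ND_N^{\rm seq}\to0$ as $b\to\infty$.*

*(ii) If $\sum_j\Delta_j^2=\infty$, then $\mathbb S\perp\mathbb P$, and $D_N^{\rm seq}\to1$ as $N\to\infty$.*

*Proof.* Let $H(t)=\mathbb E_P(\sqrt{f_t}-1)^2$. The event $\{\ell>t\}$ has probability $p=e^{-t}$ under $P$, and probability $q=p(1-a(t))/Z(t)$ under $f_t\,dP$. Here $p-q\ge p(1-p)a(t)$. Data processing gives $H(t)\ge(\sqrt p-\sqrt q)^2\ge(p-q)^2/(4p)$. Therefore

$$
\tfrac14(1-e^{-t})^2e^{-t}a(t)^2\le H(t)\le\chi(t)^2.\tag{4}
$$

(i) Put $\varepsilon^2=\sum_{j\ge J}\Delta_j^2$ and let $t\ge J$. Lemmas 1 and 2 and Young's convolution inequality give, under both $\mathbb S^t$ and $\mathbb P$,

$$
\mathbb E\sum_k\chi(T_k)^2\le20e^{2\varepsilon}\sum_{j\ge J}\Big(\sum_{i\ge0}e^{-i/2}\Delta_{j+i}\Big)^2\le130e^{2\varepsilon}\varepsilon^2.\tag{5}
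$$

For $t<1$, take $J=1$ and add the finite term $\mathbb En_0/Z(t)^2$. By (4), $\sum_kH(T_k)$ is almost surely finite under both laws. Applying (1) in both directions shows that every $\mathbb S^t$ is equivalent to $\mathbb P$. Hence so is their mixture $\mathbb S$.

By the chain rule and $\mathrm{KL}\le\chi^2$, the bound (5) also applies to $\mathrm{KL}(\mathbb S^t\|\mathbb P)$. Pinsker's inequality bounds the total variation by $\sqrt{65}\,e^\varepsilon\varepsilon$. This is at most $10\varepsilon$ when $\varepsilon\le1/10$, and otherwise the bound $10\varepsilon$ is trivial. Averaging over $T_0$ gives (3).

(ii) Fix $t$. By Lemma 1, $\int_t^\infty a(u)^2du=\infty$. Let $t=\tau_0<\tau_1<\cdots$ be the distinct values of $(T_k)$. Under $\mathbb P$, memorylessness makes $(\tau_i)_{i\ge1}$ a unit-rate Poisson process on $(t,\infty)$. Since $a\le1$, Campbell's theorem gives

$$
\sum_ka(T_k)^2\,\mathbf 1\{T_{k+1}>T_k\}=\sum_ia(\tau_i)^2=\infty\quad\text{a.s.}
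$$

A sum of adapted $[0,1]$-valued variables diverges exactly when the sum of their conditional means does. Thus $\sum_ke^{-T_k}a(T_k)^2=\infty$ almost surely. By (4) and (1), $\mathbb S^t\perp\mathbb P$.

To pass to the mixture, we need one separating event for all $t$. Singularity implies $L_N^t\to\infty$, $\mathbb S^t$-a.s. By Lemma 2, some output eventually has level above $\max\{t,1\}$. From then on, $L_N^t/L_N^1$ is a positive constant. So $\{L_N^1\to\infty\}$ has probability one under every $\mathbb S^t$. It has probability zero under $\mathbb P$, where $L_N^1$ is a nonnegative martingale. $\square$

### C. The Output as a Dataset

**Theorem 3.** *For any fixed $b\ge1$,*

$$
D_N^{\rm set}\to0\quad\Longleftrightarrow\quad\Delta_j\to0.
$$

*More precisely, let $N\ge2$, $s=\log N$ and $\bar\Delta=\sup_j\Delta_j$. There is an absolute constant $C$ such that*

$$
\tfrac14\Pr(T_0\le s)\,a(s)\le D_N^{\rm set}\le\Pr(T_0<1)+Ce^{2\bar\Delta}\sum_{i\ge1}e^{-|i-s|/3}\Delta_i.\tag{6}
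$$

*Proof. Lower bound.* If $T_k=t\le s$, the next level exceeds $s$ with probability

$$
\frac{e^{\phi(t)}}{Z(t)}\,\mathbb E_P\big[\mathbf 1\{\ell>s\}/r\big].
$$

The first factor is the reciprocal of $\mathbb E_Q\min\{re^{-\phi(t)},1\}$, so it is nondecreasing in $t$. Comparing with $t=s$ gives, for any $s>0$,

$$
\Pr(\ell(Y_{k+1})\le s\mid\text{past})\ge\frac{1-e^{-s}}{Z(s)}\quad\text{on }\{T_k\le s\}.\tag{7}
$$

On $\{T_k>s\}$ this probability equals $(1-e^{-s})/Z(T_k)\ge1-e^{-s}$.

Now take $s=\log N$. The event that all $N$ levels are at most $s$ is invariant under permutations. Hence

$$
D_N^{\rm set}\ge\Pr(T_0\le s)\,(1-1/N)^N\big(Z(s)^{-N}-1\big).
$$

Finally, $(1-1/N)^N\ge1/4$ and $Z(s)^{-N}=(1-a(s)/N)^{-N}\ge1+a(s)$.

*Upper bound.* We may assume $\bar\Delta<\infty$. Condition on $T_0=t$. Let $\Lambda_k$ be the law obtained by shuffling together the first $k$ outputs and $N-k$ independent real images. Then $\Lambda_0=P^{\otimes N}$, and $\Lambda_N$ is the law of the shuffled output.

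To compare $\Lambda_{k+1}$ with $\Lambda_k$, condition on the first $k$ outputs and first shuffle only the remaining $N-k$ images. In the construction of $\Lambda_k$, their law is $P^{\otimes(N-k)}$. In the construction of $\Lambda_{k+1}$, their density with respect to that law is

$$
\frac1{N-k}\sum_{i=k+1}^Nf_{T_k}(y_i).
$$

This density has mean one and variance $\chi(T_k)^2/(N-k)$. The full shuffle cannot increase total variation. Cauchy–Schwarz and the triangle inequality therefore give

$$
\mathrm{TV}(\Lambda_N,\Lambda_0)\le\frac12\,\mathbb E_{\mathbb S^t}\sum_{k=0}^{N-1}\frac{\chi(T_k)}{\sqrt{N-k}}.\tag{8}
$$

Let $\nu_j=n_0+\dots+n_j$. Every $k$ with $T_k\in[j,j+1)$ satisfies $k<\nu_j$. The numbers $(N-k)^{-1/2}$ increase with $k$ and have average at most $2/\sqrt N$. Thus

$$
\sum_{k<\min\{\nu_j,N\}}(N-k)^{-1/2}\le\frac{2\min\{\nu_j,N\}}{\sqrt N}.
$$

For $t\ge1$, Lemma 2 gives $\mathbb E\nu_j\le8e^{2\bar\Delta}e^j$. By Lemma 1, the right side of (8) is then at most

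$$
\frac{16e^{2\bar\Delta}}{\sqrt N}\sum_{i\ge1}e^{-i/2}\Delta_i\sum_{j=1}^i\min\{e^j,N\}.
$$

The inner sum is at most $2e^i$ for $i\le s$, and at most $N(3+i-s)$ for $i>s$. Averaging over $T_0$ proves (6).

*The equivalence.* For $t<1$, the same calculation holds with a constant depending on $t$ and an extra term $O_t(N^{-1/2})$ from $j=0$. If $\Delta_j\to0$, then (8) tends to zero for every $t$, and dominated convergence gives $D_N^{\rm set}\to0$.

If $\Delta_j\not\to0$, Lemma 1 gives $\limsup_Na(\log N)>0$, and the lower bound in (6) applies. $\square$

**Remark 2.** In the ordered output, every level $j$ leaves evidence of size about $\Delta_j^2$, and this evidence accumulates. After shuffling, only levels near $\log N$ matter. The condition $\Delta_j\to0$ is the classical condition for relative stability of sample maxima [14].

### D. Number of Fake Images

A *selection rule* picks, for each $N$, a set of $N$ distinct indices from an infinite i.i.d. stream with law $Q$. It may inspect the whole stream, randomize, and know $P$ and $Q$. Its *cost* $W_N$ is the largest index picked. We call a sampler *faithful* if its shuffled output satisfies $D_N^{\rm set}\to0$. Let

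$$
m_N=e^{\phi(\log N)}
$$

be the upper $1/N$ quantile of $r$ on real data.

**Theorem 4.** *(i) Suppose $\Delta_j\to0$. For every $\eta\in(0,1)$, every faithful selection rule satisfies*

$$
\Pr\big(W_N\le(1-\eta)Nm_N\big)\to0.
$$

*Algorithm 1 with any fixed $b$ is faithful, and its cost satisfies $W_N/(Nm_N)\to1$ in probability.*

*(ii) If $\Delta_j\not\to0$, no faithful selection rule has $W_N\le(1+o_{\Pr}(1))Nm_N$.*

*Proof.* (i) Write $s=\log N$. The hypothesis gives $\phi(s+c)-\phi(s)\to0$ for every fixed real $c$. Let $A=\{r\ge(1-\eta/2)m_N\}$ and $p=P(A)$. For each $c$, the set $A$ eventually contains $\{\ell>s-c\}$. Hence $Np\to\infty$.

By Chebyshev's inequality, a real dataset has at least $(1-\eta/4)Np$ images in $A$, with probability tending to one. A faithful rule must therefore select that many.

On the other hand, $Q(A)\le p/((1-\eta/2)m_N)$. Among the first $(1-\eta)Nm_N$ proposals, the number in $A$ is binomial with mean at most $(1-\eta/2)Np$. It is below $(1-\eta/4)Np$ with probability tending to one. This proves the lower bound.

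Algorithm 1 is faithful by Theorem 3. Given $T_0$ and the outputs, its waiting times are independent geometric variables with means $e^{\phi(T_k)}/Z(T_k)$. As noted above, this mean is nondecreasing in $T_k$. By (7),

$$
\Pr(T_N>s+c)\le\Pr(T_0>s+c)+e^{-c}.
$$

Outside this event, every mean is at most $\mu_N=e^{\phi(s+c)}/Z(s+c)\sim m_N$. The total waiting time then has conditional mean at most $N\mu_N$ and conditional variance at most $N\mu_N^2$. The burn-in is negligible. Apply Chebyshev's inequality and let $c\to\infty$.

(ii) Take $\delta>0$ and infinitely many $j$ with $\Delta_j\ge\delta$. Let $N=\lfloor e^j\rfloor$, $A=\{r\ge e^{\phi(j+1)}\}$ and $p=P(A)$. Then $e^{-j-1}\le p\le e^{-j}$, so $Np\in[1/4,1]$. Also $Q(A)\le e^{-\delta}p/m_N$.

The first $e^{\delta/2}Nm_N$ proposals all miss $A$ with probability at least $\exp(-e^{-\delta/2}Np)-o(1)$. A real dataset misses $A$ with probability at most $\exp(-Np)$. The difference stays bounded away from zero, so the rule is not faithful. $\square$

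**Theorem 5.** *(i) If $r$ is not $P$-a.s. constant, a faithful MH sampler with $K_N$ steps per chain must have $K_N/m_N\to\infty$.*

*(ii) If $P$ has no atoms, a faithful SIR sampler with pool size $n_N$ must have $n_N/N^2\to\infty$.*

*Proof.* (i) The rejection probability at $x$ is $\rho(x)=\mathbb E_{X\sim Q}(1-r(X)/r(x))_+<1$. The chain is stationary, so its last state has law $P$. Removing the chains that never accept shows that the outputs are i.i.d. with density

$$
\frac{1-\rho^K}{1-\mathbb E_P\rho^K}
$$

with respect to $P$. Choose $w$ with $0<P(r\le w)<1$. Then $\rho$ is strictly larger on $\{r>w\}$ than on $\{r\le w\}$, so this density is not constant.

Suppose $K_N\le cm_N$ along a subsequence. If $K_N$ is constant along a further subsequence, the outputs are i.i.d. from a fixed law other than $P$, and the distance tends to one.

Otherwise $K_N\to\infty$ along the subsequence, so $m_N\to\infty$ and $\mathbb E_P\rho^{K_N}\to0$. On $\{\ell>\log N\}$ we have $\rho\ge1-1/m_N$. Each output therefore lies in this set with probability at most $(1-e^{-c}+o(1))/N$. All $N$ outputs miss it with probability at least $\exp(-1+e^{-c})-o(1)$, compared with $e^{-1}+o(1)$ for real data.

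(ii) Real images are almost surely distinct. By Maclaurin's inequality, the probability of drawing $N$ distinct indices is largest for uniform weights. It is thus at most $\exp\{-N(N-1)/(2n_N)\}$, and this bound must tend to one. $\square$

**Remark 3.** If $\Delta_j\to0$, then $\phi(t)=o(t)$ and $Nm_N=N^{1+o(1)}$. Under the assumptions of Theorem 5, the three samplers of [4] are therefore separated. RS needs $(1+o(1))Nm_N$ fake images, MH needs $\omega(Nm_N)$, and SIR needs $\omega(N^2)$.

## IV. Examples

Suppose first that $P(\log r>y)=\exp\{-(y-y_0)^\beta\}$ for large $y$. Then $\Delta_j\asymp j^{1/\beta-1}$, and Theorems 1–3 give Table I.

**Table I.** Behavior of Algorithm 1 for a fixed burn-in.

| Ratio | Exact real component | Stream versus real stream | $D_N^{\rm set}\to0$ |
|---|---|---|---|
| bounded | yes | equivalent | yes |
| $\beta>2$ | no | equivalent | yes |
| $1<\beta\le2$ | no | singular | yes |
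| $0<\beta\le1$ | no | singular | no |

### A. ReLU Networks

The ratio model of [4] ends in a ReLU, while DRS exponentiates a discriminator logit. With a bounded generator and a continuous model, both ratios are bounded and Theorem 1 applies. For unbounded piecewise affine networks, the two output layers fall on opposite sides of Theorem 2.

**Theorem 6.** *Let $Q$ be the law of $G(z)$, where $z$ is standard Gaussian. Suppose $g=h\circ G$ is continuous and affine on each of finitely many polyhedra covering the latent space.*

*(i) If $r\propto\max\{h,0\}$ and $Q(h>0)>0$, then $\sum_j\Delta_j^2<\infty$.*

*(ii) If $r\propto e^h$, then $\Delta_j\to0$. Moreover, $\sum_j\Delta_j^2<\infty$ if and only if $g$ is bounded above.*

*In both cases Algorithm 1 is faithful at asymptotically optimal cost.*

*Proof.* If $g$ is bounded above, then $r$ is bounded and the claims follow. Assume it is not. We may take the polyhedra $C_i$ to have disjoint interiors.

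Under $P$, the latent density is the Gaussian density times a multiple of $g_+$ or $e^g$. It is log-concave on each $C_i$. Marginals of log-concave functions are log-concave [15], so $S_i(y)=P(z\in C_i,\ g>y)$ is log-concave in $y$. Since $g$ is Lipschitz, $S_i(y)\le e^{-cy^2}$ for some $c>0$ and all large $y$. These two facts imply that, for each $u>0$,

$$
S_i(y+u)\le e^{-1}S_i(y)\quad\text{for all large }y.
$$

The same holds for $S=\sum_iS_i$. Hence the quantiles $y_j=\inf\{y:S(y)\le e^{-j}\}$, which tend to infinity, satisfy $y_{j+1}-y_j\to0$.

In case (i), $\Delta_j=\log(y_{j+1}/y_j)$. For large $j$ we get $\Delta_j^2\le2(y_j^{-1}-y_{j+1}^{-1})$, which is summable.

In case (ii), $\Delta_j=y_{j+1}-y_j\to0$. Some polyhedron contains a ray along which $g$ increases linearly. Unit balls centered on that ray show that $S(y)\ge e^{-c'y^2}$ for large $y$. Thus $y_j\ge\sqrt{j/c'}$ for large $j$. By Cauchy–Schwarz, square summability of $\Delta_j$ would force $y_j=o(\sqrt j)$, so $\sum_j\Delta_j^2=\infty$. $\square$

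### B. Gaussian Mean Shift

At the critical exponent $\beta=2$, the effect of the burn-in can be computed exactly. Let $\Phi$ be the standard normal distribution function.

**Theorem 7.** *Let $Q=N(0,I)$, $P=N(\mu,I)$ and $\sigma=\|\mu\|>0$. If $b\to\infty$ and $\log N/\log b\to\theta\in(1,\infty)$, then*

$$
D_N^{\rm seq}\to2\Phi\Big(\frac\sigma2\sqrt{\log\theta}\Big)-1,\qquad D_N^{\rm set}\asymp\frac1{\sqrt{\log N}}.
$$

*Proof.* Here $\phi(u)=\sigma^2/2+\sigma\Phi^{-1}(1-e^{-u})$. Its derivative is $\sigma$ times the Mills ratio at $\Phi^{-1}(1-e^{-u})$. So $\phi$ is concave and $\phi'(u)\sim\sigma/\sqrt{2u}$.

At level $u+x$ we have $0\le d_u/\phi'(u)\le x$, and $d_u/\phi'(u)\to x$ as $u\to\infty$. Dominated convergence against $e^{-x}dx$ gives

$$
a(u)\sim\frac{\sigma}{\sqrt{2u}},\qquad\chi(u)^2\sim\frac{\sigma^2e^{-u}}u,\qquad\mathbb E_P|f_u-1|^3=O(e^{-u}u^{-3/2}).\tag{9}
$$

Put $s=\log b$. Since $Q(\ell>t)=\int_t^\infty e^{-u-\phi(u)}du=e^{-t+O(\sqrt t)}$, we have $T_0/s\to1$ in probability. Also, $\Pr(T_0<1)$ is exponentially small in $b$. The claim about $D_N^{\rm set}$ now follows from (6) and (9).

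*A fixed starting level.* Take any deterministic $t\sim s$ and work under $\mathbb P$. Let $\tau_i$ be as in the proof of Theorem 2. The martingale

$$
\sum_{k<N}\frac{\mathbf 1\{T_{k+1}>T_k\}-e^{-T_k}}{T_k}
$$

has variance at most $\mathbb E\sum_i\tau_i^{-2}=t^{-2}+t^{-1}\to0$. For fixed $c>1$, the mean and variance formulas for Poisson sums give $\sum_{\tau_i<cs}\tau_i^{-1}\to\log c$ in probability. Since $T_N/s\to\theta$ in probability,

$$
\sum_{k<N}\frac{e^{-T_k}}{T_k}=\sum_{\tau_i<T_N}\frac1{\tau_i}+o_{\Pr}(1)\to\log\theta.\tag{10}
$$

Consider the martingale differences $\xi_k^t=f_{T_{k-1}}(Y_k)-1$ for $k\le N$. By (9) and (10), the sum of their conditional variances tends to $v=\sigma^2\log\theta$ in probability. The sum of their conditional absolute third moments tends to zero in probability.

Under these two conditions, the martingale central limit theorem [16, Cor. 3.1 and Thm. 2.23] gives $\sum\xi_k^t\Rightarrow N(0,v)$. It also gives $\sum(\xi_k^t)^2\to v$ and $\max|\xi_k^t|\to0$ in probability. Hence

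$$
\log L_N^t=\sum_{k\le N}\xi_k^t-\frac v2+o_{\Pr}(1)\Rightarrow N(-v/2,v).\tag{11}
$$

The variables $L_N^t$ and their lognormal limit all have mean one, so the $L_N^t$ are uniformly integrable.

*The random starting level.* Compare the starting levels $t$ and $s$. The differences $\xi_k^t$ and $\xi_k^s$ coincide once a level above $\max\{s,t\}$ has appeared. By (9), each sum stopped at that time has second moment at most a constant times

$$
\mathbb E\sum_i\frac{\mathbf 1\{\tau_i\le\max\{s,t\}\}}{\tau_i}\le\frac{1+|t-s|}{\min\{s,t\}}\to0.
$$

By (11) and uniform integrability, $\mathbb E_{\mathbb P}|L_N^t-L_N^s|\to0$. This holds for every sequence $t\sim s$. It is therefore uniform over any window $|t/s-1|\le\eta_b$ with $\eta_b\to0$, and some such window contains $T_0$ with probability tending to one. Averaging over $T_0$ gives

$$
D_N^{\rm seq}=\tfrac12\mathbb E_{\mathbb P}|L_N^s-1|+o(1)\to2\Phi(\sqrt v/2)-1.\qquad\square
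$$

## V. Conclusion

The joint behavior of rejection sampling with a running maximum is decided by the quantile gaps $\Delta_j$ of the log-ratio. Membership of this sequence in $\ell^1$, $\ell^2$ and $c_0$ characterizes, respectively, an exact real component, equivalence to a real stream, and convergence to a real dataset. In the last case, a burn-in of a single image and a final shuffle suffice, and no selection rule uses asymptotically fewer fake images. These conclusions hold for a fixed pair of distributions. Any error in the estimated ratio changes the target and must be controlled separately.
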